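# Yield Uncertainty, Demand Curvature, and Existence of Equilibrium Supply Chain Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** For which demand curves does a supply chain with unreliable suppliers have an equilibrium network? We study the network formation game of Amelkin and Vohra with fixed wholesale prices, many retailers, heterogeneous suppliers, and a continuous, strictly decreasing inverse demand $P$. We determine exactly which curves guarantee a pure strategy Nash equilibrium at generic prices and small linking costs. With deterministic supplies, every curve does. With three or more independent random supplies, only linear and exponential curves do, and under arbitrary dependence only linear curves do. With all-or-nothing supplies, independent or not, the answer is again linear and exponential curves for four or more suppliers. For three such suppliers, it is the solutions of Riccati equations $P'=a_0+a_1P+a_2P^2$. The answers do not change if shortfalls are arbitrarily rare. For every fixed continuously differentiable, efficiently computable curve that is neither linear nor exponential, deciding whether an equilibrium exists is NP-hard, even if only four suppliers are unreliable.

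## 1. Introduction

Producers of vaccines, semiconductors and renewable power differ in both size and reliability. Their customers must establish supply relationships before output is known, and what a relationship is worth depends on which other producers are serving the market. Amelkin and Vohra (2019a) model this as a game in which retailers pay to link to suppliers, share the suppliers' random output, and resell it along a linear demand curve. They construct equilibria by ranking the suppliers and activating them in turn.

In this paper we ask whether linear demand is merely a convenience in that model. A small example suggests that it is not. Truncate a linear curve at zero, so that $P(q)=\max\{4-q,0\}$. Three independent suppliers have capacities $1,2,3$. They deliver in full with probabilities $1$, $0.9$, $0.55$, and otherwise deliver nothing. The average price fetched by a unit of each supplier's output depends on which rival is active:

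| Supplier | With 1 | With 2 | With 3 | Price needed to break even |
|---|---|---|---|---|
| 1 | | 1.20 | 1.35 | 1.30 |
| 2 | 1.00 | | 0.90 | 0.95 |
| 3 | 0 | 0.10 | | 0.05 |

At these break-even prices, supplier 1 is worth linking to exactly when 2 is inactive, 2 exactly when 3 is inactive, and 3 exactly when 1 is inactive. No network meets all three conditions. Subtracting a small multiple of $q$ from $P$ makes the curve strictly decreasing and preserves the example.

We find that such examples are the rule. Table 1 lists the continuous, strictly decreasing curves that guarantee a pure equilibrium when retailers are plentiful, wholesale prices are fixed and generic, and the linking cost is small. In the table, $\mathcal P_k$ is the set of curves whose slope is a polynomial of degree at most $k$ in the price. Thus $\mathcal P_0$ consists of the linear curves and $\mathcal P_1$ adds the exponential ones. The set $\mathcal P_2$ also contains, for example, the unit-elastic curve $1/q$ and the logistic curves $1/(1+e^{q-a})$. The curve $\Delta-q^2$ and the curves $q^{-s}$ with $s\neq1$ lie outside all three sets.

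**Table 1.** Demand curves that guarantee equilibrium with $m$ suppliers.

| Supplies | $m\le 2$ | $m=3$ | each $m\ge4$ |
|---|---|---|---|
| Deterministic | all | all | all |
| All-or-nothing, independent | all | $\mathcal P_2$ | $\mathcal P_1$ |
| All-or-nothing, any dependence | all | $\mathcal P_2$ | $\mathcal P_1$ |
| General, independent | all | $\mathcal P_1$ | $\mathcal P_1$ |
| General, any dependence | all | $\mathcal P_0$ | $\mathcal P_0$ |

The cause of nonexistence is disagreement about risk. Without uncertainty, the larger of two rivals is the more harmful to everyone. With uncertainty, a rival's output is a lottery, and suppliers of different sizes evaluate it on different parts of the demand curve. For independent supplies they still agree if $P''/P'$ is constant, just as investors with constant absolute risk aversion rank lotteries independently of wealth (Pratt 1964). The main task is to determine when disagreement can be arranged into a cycle. The entries $\mathcal P_2$ show that this is not always possible.

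The next section reviews prior work, and Sections 3 and 4 set up the game. Section 5 proves the existence results, and Section 6 proves their converses. Section 7 shows that, for continuously differentiable and efficiently computable curves outside $\mathcal P_1$, existence is NP-hard to decide.

## 2. Prior Work

Our question connects two literatures. The first concerns *competition under yield uncertainty*, including Babich et al. (2007), Deo and Corbett (2009), and Tang and Kouvelis (2011). Amelkin and Vohra (2019a,b) make the network endogenous under linear demand. We use the game of the first of these two papers, where supplies are independent and at most one supplier's distribution differs from the rest. We allow general demand and general joint distributions.

The second concerns *existence of pure equilibria in congestion and entry games*. The closest work is Harks and Klimm (2012), who show that only affine and exponential costs guarantee an equilibrium in all weighted congestion games. Related characterizations are due to Harks et al. (2011, 2021) and Gairing and Klimm (2013). These results have deterministic weights, and nonexistence comes from choices among several congestible resources. They do not apply here. We have one market and in-or-out decisions, and with deterministic weights such games always have an equilibrium (see Milchtaich 1996). Random participation with equal weights also preserves equilibrium for all cost functions (Meir et al. 2012, Cominetti et al. 2019). Our obstruction needs unequal quantities and uncertainty together. To our knowledge, the characterizations for random supplies in Table 1 and the hardness result for each fixed curve are new.

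Several of our tools are known. Odd cycles are a standard obstruction in entry games (see Kline and Tamer 2024, footnote 4). When interactions can be prescribed freely, NP-hardness follows from that of finding kernels in digraphs (Chvátal 1973); here all interactions must come from one given curve. Our two potentials are expectations of the usual ones for affine and exponential costs (Fotakis et al. 2005, Panagopoulou and Spirakis 2006, Harks et al. 2011). The product identity (5) below is Kolmogorov's reversibility criterion. It leads to a functional equation studied by Balogh et al. (2016) and Kiss and Páles (2018), and we include a proof of the case we need.

## 3. Preliminaries

There are $n$ retailers and $m$ suppliers. A *demand curve* is a continuous, strictly decreasing function $P:(0,\infty)\to\mathbb R$. It belongs to $\mathcal P_k$ if it is differentiable and $P'=R(P)$ for a real polynomial $R$ of degree at most $k$. The members of $\mathcal P_1$ are
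$$P(q)=\alpha-\beta q\quad(\beta>0),\qquad\qquad P(q)=\alpha+\beta e^{-\lambda q}\quad(\beta\lambda>0).$$

The supply $S_j\ge0$ of supplier $j$ is a bounded random variable with mean $\mu_j>0$. We read $S_jP(\cdot)$ as zero when $S_j=0$. We assume $\mathbb E|S_jP(S_j)|<\infty$, which is automatic if $P$ is bounded near zero or $S_j$ takes finitely many values.

A supply is *all-or-nothing* if it equals a capacity $x_j>0$ with probability $p_j\in(0,1]$ and zero otherwise. It is *$\varepsilon$-reliable* if it takes its largest value with probability at least $1-\varepsilon$.

For a set $A$ of suppliers, write $S_A=\sum_{k\in A}S_k$, $A+j=A\cup\{j\}$ and $A-j=A\setminus\{j\}$. The *capture price* of $j\in A$ is
$$\pi_j(A)=\mathbb E[S_jP(S_A)]/\mu_j .$$
It is nonincreasing in $A$. The *harm* done to $i$ by $j$ is
$$H_{ij}=\pi_i(\{i\})-\pi_i(\{i,j\})\ge0 .$$
For deterministic supplies $S_i=x$ and $S_j=y$, it equals
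$$h(x,y)=P(x)-P(x+y)>0 .$$

Supplier $j$ charges a wholesale price $w_j$, and a link costs $c>0$. The *break-even price* of $j$ is $b_j=w_j+c/\mu_j$. Only the differences $P-w_j$ matter, so we allow any $w\in\mathbb R^m$. If $P$ is positive, the counterexamples of Section 6 can be taken to have positive wholesale prices.

## 4. Network Formation with General Demand

### 4.1. Network Formation Game

**Definition 1 (The Game).** Each retailer $i$ chooses a set $g_i$ of suppliers. Let $d(j)$ be the number of retailers who choose $j$, and let $A=\{j:d(j)>0\}$ be the set of *active* suppliers. Output is shared equally, so the expected payoff of $i$ is
$$\sum_{j\in g_i}\Big(\frac{r_j(A)}{d(j)}-c\Big),\qquad r_j(A)=\mu_j\big(\pi_j(A)-w_j\big).\tag{1}$$
An *equilibrium* is a pure strategy Nash equilibrium. A deviating retailer may change any number of its links.

**Assumption 1 (Many Retailers).** We have $n>\sum_j\max\{r_j(\{j\}),0\}/c$.

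This assumption is in force throughout, so $n$ grows as $c$ falls.

**Definition 2 (Guaranteed Equilibrium).** A curve $P$ *guarantees equilibrium* for a class of supply vectors if, for every vector in the class and almost every $w\in\mathbb R^m$, the game has an equilibrium for all sufficiently small $c$.

One cannot ask for an equilibrium at every $w$ and $c$, even in the original model, as Example 1 below shows.

### 4.2. Nash Equilibrium Analysis

**Definition 3 (Stable Set).** A set $A$ is *stable* for $b\in\mathbb R^m$ if $\pi_j(A)\ge b_j$ for all $j\in A$, and $\pi_j(A+j)\le b_j$ for all $j\notin A$.

**Lemma 1 (Equilibria and Stable Sets).** *Let $b_j=w_j+c/\mu_j$.*

*(a) The active set $A$ of an equilibrium is stable, and $r_j(A)\ge c\,d(j)$ for all $j\in A$.*

*(b) If $A$ is stable and $r_j(A)\ge2c$ for all $j\in A$, then $A$ is the active set of an equilibrium.*

*Proof of Lemma 1:* (a) Dropping a link removes one term of (1) and weakly increases the others. Hence every term is nonnegative in equilibrium. This gives $r_j(A)\ge c\,d(j)$, and so $\pi_j(A)\ge b_j$. By Assumption 1 there are fewer than $n$ links, so some retailer is idle. That retailer does not gain by linking to $j\notin A$, which means $\pi_j(A+j)\le b_j$.

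(b) Give each $j\in A$ exactly $d(j)=\lfloor r_j(A)/c\rfloor\ge2$ links, using a different retailer for every link. Assumption 1 makes this possible. No retailer can deactivate a supplier, so any deviation leads to an active set $A'\supseteq A$. A new link to $j\in A$ earns at most $r_j(A)/(d(j)+1)-c<0$. A link to $j\notin A$ earns at most $r_j(A+j)-c\le0$. The deviator's old link, if it had one, earned a nonnegative amount and earns no more if kept. Thus no deviation is profitable. ∎

Every equilibrium has an idle retailer, and further idle retailers can be added or removed. So existence does not depend on $n$ as long as Assumption 1 holds.

**Lemma 2 (Reduction to Stable Sets).** *Fix $P$ and the supplies.*

*(a) If every $b\in\mathbb R^m$ has a stable set, then for each $w$ outside finitely many hyperplanes there is an equilibrium for all sufficiently small $c$.*

*(b) If some $b$ has no stable set, then there are an open neighborhood $U$ of $b$ and $c_0>0$ such that there is no equilibrium for any $w\in U$ and $c<c_0$.*

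*Proof of Lemma 2:* (a) Suppose $w_j\ne\pi_j(B)$ for all sets $B$ and all $j\in B$. Let $A$ be stable for the vector $w$. Then $r_j(A)>0$ for $j\in A$, and $r_j(A+j)<0$ for $j\notin A$. Lemma 1(b) applies for all small $c$.

(b) The vectors for which a given set is stable form a closed set, and there are finitely many sets of suppliers. Hence the vectors with no stable set form an open set. It contains $(w_j+c/\mu_j)_j$ when $w$ is near $b$ and $c$ is small. Apply Lemma 1(a). ∎

**Example 1 (Why the Linking Cost Is Restricted).** Take $m\ge5$ independent supplies, each equally likely to be $0$ or $2$. Let $P(q)=2m-q$, $c=1$ and $w_j=2m-6.5$. Then $r_j(A)=5.5-|A|$. By Lemma 1(a), an equilibrium has four active suppliers, each with one link that earns $1/2$.

A retailer with $k\ge2$ links can drop one and earn $3(k-1)/2>k/2$. A retailer with one link can drop it, link to the other three active suppliers, and earn $3(2.5/2-1)=3/4$. So there is no equilibrium. The last deviation is missed in the proof of Lemma 2 in the 2019 version of Amelkin and Vohra (2019a), whose Theorem 1 therefore needs a qualification such as the one in Definition 2.

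We next identify the only obstruction among three suppliers. Say that they form a *cycle* if they can be labeled so that, with indices modulo 3,
$$H_{j,j+1}<H_{j,j-1}\qquad(j=1,2,3).\tag{2}$$

**Lemma 3 (Two and Three Suppliers).** *If $m\le2$, every $b$ has a stable set. If $m=3$, some $b$ has no stable set if and only if the suppliers form a cycle.*

*Proof of Lemma 3:* Say that $j$ *accepts* a set $B$ of rivals if $\pi_j(B+j)\ge b_j$. A supplier that accepts a set accepts its subsets. Call $A$ *exact* if it consists precisely of those $j$ that accept $A-j$. Exact sets are stable.

The case $m=1$ is trivial. Let $m=2$. If one supplier accepts all sets or none, fix its status accordingly and let the other respond. Otherwise each accepts only the empty set, and $\{1\}$ is exact.

Let $m=3$, and suppose there is no exact set. If some supplier accepted all sets or none, we could fix its status and apply the preceding argument to the other two. So each supplier accepts the empty set and rejects the pair of its rivals. Draw an arrow $i\to j$ if $i$ accepts $\{j\}$. Every $j$ has an incoming arrow, or $\{j\}$ would be exact. No pair has arrows in both directions, or that pair would be exact. Hence the arrows are precisely those of a directed triangle, say $j\to j+1$. Then $\pi_j(\{j,j+1\})\ge b_j>\pi_j(\{j,j-1\})$, which gives (2).

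Conversely, given (2), choose $b$ with
$$\pi_j(\{j,j-1\})<b_j<\pi_j(\{j,j+1\})\qquad(j=1,2,3).\tag{3}$$
By monotonicity, a stable set contains $j$ if and only if it omits $j-1$. This is impossible around a triangle. ∎

## 5. Existence Under Linear, Exponential, and Riccati Demand

We begin with the cases in which suppliers can be ranked by an index that depends only on their own data.

**Theorem 1 (Merit Order).** *Suppose that the supplies are deterministic, or that they are independent and $P\in\mathcal P_1$. Then every $b$ has a stable set. One is found by a single pass through the suppliers, sorted by the index $\theta_j$ defined below.*

*Proof of Theorem 1:* In each case there are numbers $\omega_j>0$ and $\rho_j>-\omega_j$ such that
$$\pi_j(A)=P\big(\rho_j+\omega(A)\big),\qquad \omega(A)=\sum_{k\in A}\omega_k .$$
For deterministic supplies, take $\omega_j=S_j$ and $\rho_j=0$. For linear demand, take $\omega_j=\mu_j$ and $\rho_j=\operatorname{Var}[S_j]/\mu_j$. For exponential demand, define them by
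$$e^{-\lambda\omega_j}=\mathbb E[e^{-\lambda S_j}],\qquad e^{-\lambda(\omega_j+\rho_j)}=\mathbb E[S_je^{-\lambda S_j}]/\mu_j .$$
In the last two cases the formula for $\pi_j(A)$ follows from independence.

Put $\theta_j=\sup\{q>0:P(q)\ge b_j\}-\rho_j$, where $\sup\varnothing=0$ and the value $+\infty$ is allowed. Then $\pi_j(A)\ge b_j$ if and only if $\omega(A)\le\theta_j$.

Start with $A=\varnothing$ and scan the suppliers in nonincreasing order of $\theta_j$. Add $j$ if $\omega(A)+\omega_j\le\theta_j$, and skip it otherwise. A skipped supplier still fails its test at the end, because $A$ only grows. If $k$ is the last supplier added, then $\omega(A)\le\theta_k\le\theta_j$ for all $j\in A$. So the final set is stable. ∎

For dependent supplies we use potentials.

**Theorem 2 (Dependent Supplies).** *Under any dependence among the supplies, every $b$ has a stable set if (a) $P$ is linear, or (b) $P$ is exponential and the supplies are all-or-nothing.*

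*Proof of Theorem 2:* It suffices to find a function $\Phi$ and numbers $\gamma_j>0$ with
$$\Phi(A)-\Phi(A-j)=\gamma_j\mu_j\big(\pi_j(A)-b_j\big)\qquad(j\in A),$$
since a maximizer of $\Phi$ is then stable. In case (a), take $\gamma_j=1$ and
$$\Phi(A)=\sum_{j\in A}\mu_j(\alpha-b_j)-\beta\sum_{j,k\in A,\ j\le k}\mathbb E[S_jS_k].$$
In case (b), take $\gamma_j=(e^{\lambda x_j}-1)/(\lambda x_j)$. Since $S_j\in\{0,x_j\}$, we have
$$e^{-\lambda S_{A-j}}-e^{-\lambda S_A}=\lambda\gamma_jS_je^{-\lambda S_A}.$$
So $\Phi(A)=\sum_{j\in A}\gamma_j\mu_j(\alpha-b_j)-(\beta/\lambda)\,\mathbb E[e^{-\lambda S_A}]$ has the required differences. ∎

The last existence result rests on a factorization of $h$.

**Theorem 3 (Riccati Demand).** *If $P\in\mathcal P_2$, then for three all-or-nothing supplies with any dependence, every $b$ has a stable set.*

*Proof of Theorem 3:* Write $P'=a_0+a_1P+a_2P^2$. Then
$$\frac{\partial}{\partial x}\log h(x,y)=\frac{P'(x)-P'(x+y)}{P(x)-P(x+y)}=a_1+a_2P(x)+a_2P(x+y).$$
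Let $\ell>0$ satisfy $(\log\ell)'=a_1/2+a_2P$. Integrating in $x$ gives a positive function $\kappa$ with
$$h(x,y)=\ell(x)\,\ell(x+y)\,\kappa(y).\tag{4}$$
Consequently, for all $x,y,z>0$,
$$h(x,y)\,h(y,z)\,h(z,x)=h(y,x)\,h(z,y)\,h(x,z).\tag{5}$$

Let $p_{ij}=p_{ji}$ be the probability that both $i$ and $j$ deliver. Then $H_{ij}=(p_{ij}/p_i)\,h(x_i,x_j)$, so (5) yields
$$H_{12}H_{23}H_{31}=H_{21}H_{32}H_{13}.\tag{6}$$
Multiplying the three inequalities (2) would contradict (6). There is therefore no cycle, and Lemma 3 applies. ∎

## 6. Nonexistence Under Other Demand Curves

### 6.1. From Asymmetric Harm to Cycles

A failure of (6) is weaker than a cycle. For independent supplies, however, additional disruptions turn any such failure into a cycle.

**Lemma 4 (Adding Disruptions).** *Suppose three independent supplies violate (6). Then there are Bernoulli variables $B_j$ with means $p_j\in(0,1]$, independent of each other and of the supplies, such that the supplies $B_jS_j$ form a cycle. If all six harms tend to a common positive limit, the $p_j$ can be chosen to tend to $1$.*

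*Proof of Lemma 4:* All harms are positive, by independence and strict monotonicity of $P$. Put $\tau_j=H_{j,j-1}/H_{j,j+1}$ and $\tau=(\tau_1\tau_2\tau_3)^{1/3}$. After reversing the labels if necessary, $\tau>1$. The three equations
$$p_{j-1}/p_{j+1}=\tau/\tau_j$$
are consistent, because their right sides have product $1$. Take the positive solution with $\max_jp_j=1$.

Replacing each $S_j$ by $B_jS_j$ changes $H_{ij}$ to $p_jH_{ij}$. Each ratio $\tau_j$ therefore becomes $\tau>1$, which is (2). If all harms tend to a common positive limit, then $\tau/\tau_j\to1$, and so $p_j\to1$. ∎

The next lemma shows that (5) forces a Riccati equation. It needs no smoothness, and it needs (5) only for nearly equal capacities. Its proof is in the Appendix.

**Lemma 5 (Rigidity).** *Let $P$ be a demand curve.*

*(a) Suppose every point of $(0,\infty)$ lies in an open interval $I$ such that (5) holds for all $x,y,z\in I$. Then $P\in\mathcal P_2$.*

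*(b) If $x\,h(x,y)=y\,h(y,x)$ for all $x,y>0$, then $P\in\mathcal P_0$.*

An independent unreliable supplier that is always active replaces the curve facing the others by an average of two of its translates. The curves in $\mathcal P_2\setminus\mathcal P_1$ do not survive this averaging. This is what separates three suppliers from four.

**Lemma 6 (Background Risk).** *Let $P\in\mathcal P_2\setminus\mathcal P_1$ and $1/2<p<1$. For all sufficiently small $t>0$, the demand curve*
$$\widetilde P(q)=p\,P(q+t)+(1-p)\,P(q)$$
*is not in $\mathcal P_2$.*

*Proof of Lemma 6:* We have $P'=a_0+a_1P+a_2P^2$ with $a_2\ne0$. The function $Y(q)=\exp(-a_2\int_1^qP)$ solves
$$Y''-a_1Y'+a_0a_2Y=0.$$
Thus $Y$ extends to an entire function, of the form $C_1e^{s_1q}+C_2e^{s_2q}$ or $(C_1+C_2q)e^{sq}$. It follows that $P=-Y'/(a_2Y)$ extends meromorphically to $\mathbb C$.

Since $P$ is not constant, $Y$ is not a multiple of a single exponential. It therefore has a complex zero $q_0$, which is simple by uniqueness for the differential equation. So $P$ has a simple pole at $q_0$ with residue $-1/a_2$.

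For small $t>0$, neither $q_0+t$ nor $q_0-t$ is a pole of $P$. Then $\widetilde P$ has simple poles at $q_0$ and $q_0-t$, with the distinct residues $-(1-p)/a_2$ and $-p/a_2$.

Suppose $\widetilde P'=\tilde a_0+\tilde a_1\widetilde P+\tilde a_2\widetilde P^2$ on $(0,\infty)$. By the identity theorem, this equation holds between the meromorphic extensions. At a simple pole with residue $\varrho$, the second-order terms give $-\varrho=\tilde a_2\varrho^2$, that is, $\tilde a_2\varrho=-1$. This cannot hold for two distinct residues. ∎

### 6.2. Characterization

**Theorem 4 (Nonexistence).** *Fix a demand curve $P$ and $\varepsilon>0$. In each case below there are $\varepsilon$-reliable supplies of the stated kind, each taking at most three values, and a vector $b$ with no stable set.*

*(a) If $P\notin\mathcal P_2$: three independent all-or-nothing supplies.*

*(b) If $P\notin\mathcal P_1$: at most four independent all-or-nothing supplies.*

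*(c) If $P\notin\mathcal P_1$: three independent supplies.*

*(d) If $P\notin\mathcal P_0$: three identically distributed, dependent supplies.*

*Proof of Theorem 4:* By Lemma 3, in (a), (c) and (d) it suffices to produce a cycle.

(a) By Lemma 5(a), there is a point $x^*>0$ such that every interval around it contains a triple violating (5). Regard such a triple as deterministic supplies. They violate (6), and as the interval shrinks all six harms tend to $h(x^*,x^*)>0$. Lemma 4 gives an $\varepsilon$-reliable cycle.

(b) By (a), we may assume $P\in\mathcal P_2\setminus\mathcal P_1$. Take $\widetilde P$ from Lemma 6 with $p\ge1-\varepsilon$. Apply (a) to $\widetilde P$ to get suppliers $1,2,3$ and their break-even prices. Add an independent supplier 4 with capacity $t$, delivery probability $p$, and $b_4<\pi_4(\{1,2,3,4\})$.

Every stable set under $P$ contains supplier 4. When it is active, the capture prices of the others equal their capture prices under $\widetilde P$ without it. Removing it would thus give a stable set for $\widetilde P$, and there is none.

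(c) Again assume $P\in\mathcal P_2\setminus\mathcal P_1$, so that (4) holds with $a_2\neq0$. By Lemma 5(b), there are $x>x'>0$ with $x\,h(x,x')\ne x'h(x',x)$. By (4), this says $\xi(x)\ne\xi(x')$, where $\xi(s)=s\,\ell(s)/\kappa(s)$.

Let $S_1=X$ equal $x$ with probability $1-\eta$ and $x'$ with probability $\eta\in(0,1)$. Let $S_2=y$ and $S_3=z$ be deterministic. Define
$$Q(y)=\frac{\mathbb E[X\ell(X)\ell(X+y)]}{\mathbb E[\kappa(X)\ell(X+y)]}.$$
From (4),
$$\frac{H_{12}}{H_{21}}=\frac{Q(y)\kappa(y)}{\mu_1\ell(y)},\qquad \frac{H_{23}}{H_{32}}=\frac{\ell(y)\kappa(z)}{\ell(z)\kappa(y)},\qquad \frac{H_{31}}{H_{13}}=\frac{\mu_1\ell(z)}{Q(z)\kappa(z)}.$$
The product of these ratios is $Q(y)/Q(z)$.

Now $Q(y)$ is a weighted average of the distinct numbers $\xi(x)$ and $\xi(x')$. The ratio of the two weights is a constant multiple of $\ell(x+y)/\ell(x'+y)$. Its logarithmic derivative in $y$ is $a_2\big(P(x+y)-P(x'+y)\big)$, which has a constant nonzero sign. Hence $Q$ is strictly monotone, and (6) fails whenever $y\ne z$. As $\eta\to0$ and $y,z\to x$, all harms tend to $h(x,x)$. Lemma 4 gives an $\varepsilon$-reliable cycle.

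(d) By Lemma 5(b), choose $x,y$ with $x\,h(x,y)<y\,h(y,x)$, and put $z=\max\{x,y\}$. Fix $0<\eta<\min\{\varepsilon,1\}$. Let $(S_1,S_2,S_3)=(z,z,z)$ with probability $1-\eta$, and let it equal each of
$$(x,y,0),\qquad(0,x,y),\qquad(y,0,x)$$
with probability $\eta/3$. Writing $\mu$ for the common mean,
$$\mu H_{j,j+1}=(1-\eta)z\,h(z,z)+\tfrac\eta3\,x\,h(x,y)<(1-\eta)z\,h(z,z)+\tfrac\eta3\,y\,h(y,x)=\mu H_{j,j-1}.$$
This is a cycle. ∎

We can now assemble the main result.

**Theorem 5 (Demand Curves That Guarantee Equilibrium).** *For each class of supplies and each $m$ in Table 1, a continuous, strictly decreasing curve guarantees equilibrium, in the sense of Definition 2, if and only if it belongs to the set shown. For any $\varepsilon>0$, the same is true when the class is restricted to $\varepsilon$-reliable supplies. When the guarantee fails, some supply vector in the class has no equilibrium on a nonempty open set of wholesale prices, for all sufficiently small $c$.*

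*Proof of Theorem 5:* Sufficiency follows from Lemma 2(a), using Lemma 3 for $m\le2$ and Theorems 1–3 for the other entries. Necessity and the last assertion follow from Lemma 2(b) and Theorem 4. To extend an example to a larger $m$, add deterministic suppliers with $b_j>\pi_j(\{j\})$, which belong to no stable set. ∎

The obstruction also survives undercutting by inactive suppliers. In any example with no stable set, read $w_j$ as a marginal cost and let $j$ charge any price at or above it. Consider an outcome in which no link loses money, and no inactive supplier can quote a price above cost that makes a first link to it strictly profitable. Its active set would be stable for $b_j=w_j+c/\mu_j$. Hence no such outcome exists.

## 7. Complexity Under a Fixed Demand Curve

For independent supplies and $P\in\mathcal P_1$, Theorem 1 finds a stable set by sorting. We now show that for other curves even existence is hard to decide.

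Call $P$ *efficiently computable* if, on each fixed compact subinterval of $(0,\infty)$, its value at a rational $q$ can be computed to within $2^{-k}$ in time polynomial in $k$ and the length of $q$. An instance lists rational capacities, delivery probabilities, wholesale prices and $c$. The number of retailers is any number satisfying Assumption 1.

**Theorem 6 (Hardness for Each Curve).** *Fix $\varepsilon>0$ and a continuously differentiable, efficiently computable demand curve $P\notin\mathcal P_1$. It is NP-hard to decide whether an equilibrium exists, and NP-hard to decide whether a stable set exists. Both statements hold for independent, $\varepsilon$-reliable, all-or-nothing supplies of which at most four are random.*

*Proof of Theorem 6:* We reduce from Subset Sum, which is NP-complete (Garey and Johnson 1979). Given positive integers $s_1,\dots,s_N$ and $T<\Sigma=\sum_is_i$, it asks whether some set $J$ has $s(J)=\sum_{i\in J}s_i=T$. The construction has a cycle, a large supplier that can suppress the cycle, and small suppliers that encode the input.

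*Fixed suppliers.* If $P\notin\mathcal P_2$, put $F=P$. Otherwise put $F=\widetilde P$ from Lemma 6, with rational $t$ and rational $p\ge1-\varepsilon$, and include the corresponding auxiliary supplier. The total capacity in our instances will be below a constant $M$. Give the auxiliary supplier a rational break-even price below $P(M)-1$, so that it is in every stable set. In both cases the remaining suppliers face the curve $F\notin\mathcal P_2$.

By the proof of Theorem 4(a), there are all-or-nothing suppliers $1,2,3$ satisfying (3) under $F$. The inequalities are strict, so their data can be taken rational and $\varepsilon$-reliable. By continuity, there is a rational $\delta>0$ such that (3) persists when any deterministic quantity in $[0,\delta]$ is added to the market.

Choose a rational $x_0>x_1+x_2+x_3$ with $F'(x_0)<0$. Shrink $\delta$ so that $F'\le-\zeta$ on $[x_0,x_0+2\delta]$ for a rational $\zeta>0$. None of these choices depends on the input.

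*Encoding the input.* Put $\eta=\delta/\Sigma$. For any integer $0\le k<2\Sigma$, we can compute in polynomial time a rational $\bar b(k)$ with
$$F\big(x_0+\eta(k+1)\big)<\bar b(k)\le F(x_0+\eta k)-\zeta\eta/4,$$
because the two values of $F$ differ by at least $\zeta\eta$. Add a deterministic *guard* with capacity $x_0$ and break-even price $\bar b(T)$. For each $i$, add a deterministic *item* with capacity $\eta s_i$ and break-even price $\bar b(T+s_i-1)$.

*Stable sets give solutions.* The items have total capacity $\delta$. A stable set without the guard would therefore contain each $j\in\{1,2,3\}$ exactly when it omits $j-1$, which is impossible. So the guard is active. Since $x_0>x_{j-1}$, the capture price of $j\in\{1,2,3\}$ alongside the guard is below $\pi_j(\{j,j-1\})<b_j$. Hence these three suppliers are inactive.

Let $J$ be the set of active items. The guard's condition is $F(x_0+\eta s(J))\ge\bar b(T)$, which is equivalent to $s(J)\le T$. As $T<\Sigma$, some item $i$ is inactive. Its condition is
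$$F\big(x_0+\eta(s(J)+s_i)\big)\le\bar b(T+s_i-1),$$
which is equivalent to $s(J)\ge T$. Thus $s(J)=T$.

*Solutions give stable sets.* Suppose $s(J)=T$. Let $A$ consist of the guard, the items in $J$, and the auxiliary supplier if there is one. The conditions for inactive suppliers hold by the calculations above. Since $T\le T+s_i-1$, every $j\in A$ has
$$\pi_j(A)-b_j\ge\gamma:=\min\{1,\zeta\eta/4\}.$$
So $A$ is stable.

*Equilibria.* Set $c=\gamma\min_j\mu_j$ and $w_j=b_j-c/\mu_j$. For the set $A$ just constructed, $r_j(A)=c+\mu_j(\pi_j(A)-b_j)\ge2c$ for all $j\in A$. By Lemma 1, an equilibrium exists if and only if the Subset Sum instance has a solution. ∎

## 8. Conclusion

We have determined which demand curves guarantee an equilibrium supply chain network when retailers are plentiful, wholesale prices are fixed and generic, and links are cheap. There are two main findings. (i) The shape of a strictly decreasing demand curve is irrelevant to existence when supplies are certain, but arbitrarily rare shortfalls reduce the admissible curves to the families in Table 1. (ii) With independent supplies, linear and exponential curves admit a merit order of suppliers, while for every other continuously differentiable, efficiently computable curve, existence is NP-hard to decide.

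These are worst-case results, and they do not measure how large the set of prices without an equilibrium is in a typical market. That question remains open, as does the analysis of the suppliers' pricing stage under general heterogeneity.

## Appendix. Proofs

*Proof of Lemma 5:* In case (a), fix an interval $I$ on which (5) holds and a point $z\in I$, and put $\phi(x)=h(z,x)/h(x,z)$. In case (b), put $I=(0,\infty)$ and $\phi(x)=x$. In both cases $\phi$ is positive and continuous, and $\phi(x)h(x,y)=\phi(y)h(y,x)$ on $I$. With $f=\phi P$, this reads
$$f(x)-f(y)=P(x+y)\big(\phi(x)-\phi(y)\big)\qquad(x,y\in I).\tag{7}$$
The function $\phi$ is injective. Indeed, $\phi(x)=\phi(y)$ gives $f(x)=f(y)$, hence $P(x)=P(y)$, and so $x=y$.

*Step 1: Smoothness.* Let $\nu=-dP$ be the Stieltjes measure of $-P$. It is finite on compact subsets of $(0,\infty)$ and positive on nonempty open intervals. For a continuous function $\chi$ with compact support in $I$, extended by zero, define
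$$(L\chi)(x)=\int P(x+y)\chi(y)\,dy\qquad(x\in I).$$
Fubini's theorem gives
$$(L\chi)(x')-(L\chi)(x)=-\int_x^{x'}\!\!\int\chi(q-s)\,\nu(dq)\,ds .$$
Hence $\chi\in C^k$ implies $L\chi\in C^{k+1}$, for every $k\ge0$.

Choose a smooth $\psi\ge0$ with compact support in $I$ and integral $1$. Multiply (7) by $\psi'(y)$ and integrate in $y$. Since $\int\psi'=0$,
$$\phi\cdot L(\psi')=L(\phi\psi')-\int f\psi' .$$
The function $L(\psi')$ is smooth, and integration by parts gives
$$L(\psi')(x)=\int\psi(q-x)\,\nu(dq)>0.$$
Therefore $\phi\in C^k$ implies $\phi\in C^{k+1}$, and $\phi$ is smooth on $I$.

Multiplying (7) by $\psi(y)$ instead gives $f=\int f\psi+\phi\cdot L\psi-L(\phi\psi)$, so $f$ is smooth on $I$. Every point of $2I$ is a sum $x+y$ of distinct points of $I$. Dividing (7) by $\phi(x)-\phi(y)\ne0$ shows that $P$ is smooth on $2I$.

*Step 2: A constant Wronskian.* For $s\in I$, put $G(s)=P(2s)$, $u=\phi'$ and $v=f'$. Substitute $x=s+t$ and $y=s-t$ in (7). The derivatives of orders 1, 3 and 5 at $t=0$ give
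$$v=Gu,\qquad v''=Gu'',\qquad v^{(4)}=Gu^{(4)}.\tag{8}$$
Let $W=v'u-vu'=G'u^2$. By (8), $W'=v''u-vu''=0$, so $W$ is constant.

Since $\phi$ is injective, $u\neq0$ on some subinterval. Since $G$ is strictly decreasing, $G'$ does not vanish identically there. Thus $W\neq0$, and neither $u$ nor $G'$ vanishes anywhere on $I$.

In case (b) we have $u=1$, so $G'=W$ is constant and $P\in\mathcal P_0$. This proves (b).

*Step 3: The Riccati equation.* Put $\Lambda=u''/u$. By (8), $u''=\Lambda u$ and $v''=\Lambda v$. Differentiating both equations twice and using (8) again,
$$0=v^{(4)}-Gu^{(4)}=(\Lambda''+\Lambda^2)(v-Gu)+2\Lambda'(v'-Gu')=2\Lambda'G'u .$$
So $\Lambda$ is constant. As $W\neq0$, the functions $u$ and $v$ form a basis of the solutions of $Y''=\Lambda Y$ on $I$. Their derivatives solve the same equation, so
$$u'=k_1u+k_2v,\qquad v'=k_3u+k_4v$$
for real constants $k_1,\dots,k_4$. It follows that
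$$G'=\frac{v'u-vu'}{u^2}=k_3+(k_4-k_1)G-k_2G^2 .$$
Hence $P'=R_I(P)$ on $2I$, for a polynomial $R_I$ of degree at most two.

The intervals $2I$ cover $(0,\infty)$. Where two of them overlap, $P$ takes infinitely many values, so their polynomials coincide. By connectedness one polynomial serves on all of $(0,\infty)$, and $P\in\mathcal P_2$. ∎
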